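# How many pseudoconvex summands does a quadratic fractional function need?

Claude

*Autonomous unpublished manuscript*

**Summary.** Carosi and Martein characterized pseudoconvexity, on the halfspace where the denominator is positive, for a quadratic fractional function plus a linear one and for a quadratic form over the cube of an affine function. We bound the least number $r$ of arbitrary pseudoconvex functions on that halfspace whose sum is such a function. For the first class we prove $4\mu_-\le r\le 4\mu_-+4$, where $\mu_-$ counts the negative eigenvalues of the quadratic form on the directions parallel to the boundary. For the cube we prove $2\nu_-+\nu_+-3\le r\le 2\nu_-+\lceil 9\nu_+/8\rceil+3$, where $\nu_-$ and $\nu_+$ count all its negative and positive eigenvalues. We also find $r$ exactly for every quadratic function on $\mathbb R^n$.

**Keywords** Pseudoconvexity, Fractional Programming, Additive Decompositions, Lower Bounds.

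**AMS Math. Subj. Class.** 90C26, 90C32, 26B25, 26B40

## 1 Introduction

A sum of pseudoconvex functions need not be pseudoconvex, and for this reason pseudoconvex fractional functions have been identified one class at a time. Cambini, Crouzeix and Martein [2] settled the ratio of a quadratic function to an affine one. Through the Charnes-Cooper transformation, Carosi and Martein [5] treated such a ratio plus a linear term, and the ratio of a quadratic form to the cube of an affine function. Their conditions are severe: the first class admits at most one negative eigenvalue, and the second admits only functions of the denominator.

One may try to reach the remaining members of these classes by allowing a few pseudoconvex summands instead of one. We show how far this can go. The summands may be any differentiable pseudoconvex functions, with no restriction on their form or growth.

Earlier work on sums mostly asks when a given separable sum is quasiconvex. This question was studied by Debreu and Koopmans [8], by Crouzeix and Lindberg [6] and recently by Lara [10]. In the opposite direction, Pedramfar et al. [11] reduce smooth minimization on a cube to the minimization of a sum of $n+1$ generalized convex functions. An algebraic relative of our problem is the Waring rank of a linear form times a quadratic one [4], where only cubes of linear forms are allowed as summands.

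Apart from the failure of pseudoconvexity itself, the only lower bounds we know for general summands are pointwise. They come from the fact that the Hessian of a twice differentiable pseudoconvex function is positive semidefinite on the directions orthogonal to its gradient [1]. For the classes in [5], no local argument can give more than $\nu_-+2$, where $\nu_-$ counts the negative eigenvalues of the quadratic form (Remark 2).

Our bounds are global and exceed this limit. For a quadratic function on $\mathbb R^n$, each negative eigenvalue costs exactly two summands. After division by an affine function it costs four, up to an additive constant in the total, and positive eigenvalues remain free. After division by the cube, a negative eigenvalue costs two again, but each positive one costs between $1$ and $9/8$. Thus a positive definite form in $n$ variables over the cube of an affine function needs at least $n$ summands, although its Hessian never has more than one negative eigenvalue. We do not determine the exact constant between $1$ and $9/8$.

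The main tool is an inequality for second differences integrated along a segment. It rests on the concavity of the chord length of a convex set, which is the simplest case of Brunn's principle (see [9]).

## 2 Preliminary results and notations

We adopt the following notations.

- $A$ is a symmetric matrix of order $n$, with $\nu_-$ negative and $\nu_+$ positive eigenvalues.
- $\ell(x)=b^Tx+b_0$ with $b\ne0$, and $S=\{x\in\mathbb R^n:\ell(x)>0\}$.
- $\mu_-$ and $\mu_+$ count the negative and positive eigenvalues of the form $x^TAx$ restricted to $b^\perp$. Hence $\nu_\pm-1\le\mu_\pm\le\nu_\pm$.
- $H_m=\mathbb R^m\times(0,\infty)$, with points $(v,t)$.
- "Almost every" refers to Lebesgue measure.

**Definition 1.** *A differentiable function $g$ on an open convex set $C$ is pseudoconvex if $\nabla g(x)^T(y-x)\ge0$ implies $g(y)\ge g(x)$ for all $x,y\in C$. For a function $F$ on $C$, $r_C(F)$ is the least $k\ge1$ such that $F$ is a sum of $k$ pseudoconvex functions on $C$, or $\infty$ if there is no such $k$.*

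We use these elementary properties; for the first three see [1].

- A pseudoconvex function is quasiconvex, that is, it has convex sublevel sets. Its critical points are global minimizers.
- Composition with an affine map preserves pseudoconvexity.
- If a pseudoconvex function of one variable has a nonnegative derivative at some point, it has a nonnegative derivative at all later points.
- A function on an interval with nowhere vanishing derivative is pseudoconvex. So every smooth function $\theta$ of one variable is a sum of two smooth pseudoconvex functions, with derivatives $\frac12\big(\theta'\pm\sqrt{1+\theta'^2}\big)$.

Up to affine changes of variables, the Charnes-Cooper transformation is the involution
$$\sigma(v,t)=(v/t,\,1/t)$$
of $H_m$. We need the following known result [3, 5].

**Theorem 1.** *If $g$ is pseudoconvex on $H_m$, then so is $g\circ\sigma$.*

Indeed, for $z=(v,t)$ and $z'=(v',t')$ we have $\sigma(z')-\sigma(z)=(t/t')\,D\sigma(z)(z'-z)$.

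Given a continuous function $G$, a segment $z+se$, $s_0\le s\le s_1$, in its open domain, and a vector $w$, put
$$J_{s_0}^{s_1}(G;w)=\liminf_{\varepsilon\downarrow0}\frac1{\varepsilon^2}\int_{s_0}^{s_1}\big[G(z+se+\varepsilon w)+G(z+se-\varepsilon w)-2G(z+se)\big]\,ds .$$
For a pseudoconvex function, this quantity has a lower bound that depends only on the low end of the segment.

**Lemma 1.** *Let $g$ be pseudoconvex on $C$, and let $z,\ z+Le\in C$ with $L>0$.*

*i) If $\nabla g(z)^Te>0$, then $J_0^L(g;w)\ge-\dfrac{(\nabla g(z)^Tw)^2}{\nabla g(z)^Te}$.*

*ii) If $g$ is constant near $z$, then $J_0^L(g;w)\ge0$.*

*Proof.* Assume $g(z)=0$, and set $g_\pm(s)=g(z+se\pm\varepsilon w)$ and $g_0(s)=g(z+se)$. Suppose we have numbers $s_\pm<L$ such that
$$g_\pm(s_\pm)=0,\qquad g_\pm\ge0\ \text{ on }[s_\pm,L]. \tag{1}$$
Let $\bar s=(s_++s_-)/2$. For $\lambda>0$, the set $\{s\in[s_\pm,L]:g_\pm(s)\le\lambda\}$ is an interval $[s_\pm,c_\pm]$. Since $\{g\le\lambda\}$ is convex, $g_0\le\lambda$ on $[\bar s,(c_++c_-)/2]$. Therefore
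$$2\,\mathrm{meas}\{s\in[\bar s,L]:g_0(s)>\lambda\}\le(L-c_+)+(L-c_-).$$
Integration over $\lambda>0$ gives $2\int_{\bar s}^Lg_0\le\int_{s_+}^Lg_++\int_{s_-}^Lg_-$. In terms of oriented integrals,
$$\int_0^L(g_++g_--2g_0)\ \ge\ \int_0^{s_+}g_++\int_0^{s_-}g_--2\int_0^{\bar s}g_0. \tag{2}$$

In case ii), $z$ is a global minimizer. So (1) holds with $s_\pm=0$ for small $\varepsilon$, and (2) gives the claim.

In case i), put $a=\nabla g(z)^Te$ and $\beta=\nabla g(z)^Tw$. Uniformly for $s=O(\varepsilon)$ we have
$$g_\pm(s)=as\pm\varepsilon\beta+o(\varepsilon),\qquad g_0(s)=as+o(\varepsilon).$$
By the intermediate value theorem, $g_\pm$ has a zero $s_\pm=\mp\varepsilon\beta/a+o(\varepsilon)$ which is preceded by a point where $g_\pm<0$. Quasiconvexity then yields (1). Each of the first two integrals on the right of (2) equals $-\varepsilon^2\beta^2/(2a)+o(\varepsilon^2)$. The third is $o(\varepsilon^2)$, because $\bar s=o(\varepsilon)$. ∎

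Now let $g_1,\dots,g_k$ be pseudoconvex on $C$, and consider a path $z(s)=z+se$, $0\le s<s^*\le\infty$, in $C$.

- We say that $g_i$ *descends* on the path if $\nabla g_i(z(s))^Te<0$ for every $s\in[0,s^*)$.
- We call the path *regular* if, for almost every $s$ and every $i$, either $\nabla g_i(z(s))^Te\ne0$ or $g_i$ is constant near $z(s)$.

The critical points of $g_i$ form a convex set, and the boundary of a convex set has measure zero. So at almost every point, either $\nabla g_i\ne0$ or $g_i$ is locally constant. Since gradients are Borel measurable, Fubini's theorem has two consequences. If $C=\mathbb R^m$, the ray $z+se$ is regular for almost every $(z,e)$. If $C=H_m$ and $\delta>0$, the path $(v+t\eta,t)$, with $t$ decreasing from $\delta$ to $0$, is regular for almost every $(v,\eta)$.

**Lemma 2.** *Let $G=g_1+\dots+g_k$, and let $D$ be the set of indices of the summands that descend on a regular path. There are $s_0<s^*$ and $K$ such that, for all $s_1\in(s_0,s^*)$ and all unit vectors $w$,*
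$$J_{s_0}^{s_1}(G;w)\ \ge\ -K-\sum_{i\in D}\frac{(\nabla g_i(z(s_1))^Tw)^2}{|\nabla g_i(z(s_1))^Te|}.$$

*Proof.* For $i\notin D$, the derivative of $g_i$ along the path is eventually nonnegative. By regularity we can choose $s_0$ so that each such $g_i$ either has a positive derivative at $s_0$ or is constant near $z(s_0)$. Lemma 1 bounds its contribution from below, independently of $s_1$ and $w$. For $i\in D$, apply Lemma 1 from the point $z(s_1)$ in the direction $-e$. Then add the inequalities. ∎

The upper bounds rely on the next lemma, whose proof adapts the classical penalty argument for quadratic forms [7].

**Lemma 3.** *Let $\omega>0$ be smooth on $(0,\infty)$, and let $a_1,\dots,a_N\in\mathbb R^m$. Suppose that for all $y\ne0$ and $t>0$ the form*
$$B_{y,t}(u,\tau)=2\omega(t)\|u\|^2+4\omega'(t)\,\tau\,y^Tu+\omega''(t)\,\tau^2\|y\|^2$$
*is positive definite on the subspace $\{(u,\tau):a_i^Tu=0\text{ whenever }a_i^Ty>0\}$. Then there is a smooth function $c$ on $(0,\infty)$ such that*
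$$\omega(t)\|y\|^2+\sum_{i=1}^N\exp(a_i^Ty)+c(t)$$
*is convex on $H_m$.*

*Proof.* The form $B_{y,t}$ is the Hessian of $\omega(t)\|y\|^2$. The Hessian of the sum of exponentials is at least
$$P_y(u)=\sum_i\max\{a_i^Ty,0\}\,(a_i^Tu)^2 .$$
Fix a compact interval $I\subset(0,\infty)$. On the compact set where $\|y\|=1$, $t\in I$ and $\|(u,\tau)\|=1$, the continuous function $B$ is positive wherever $P$ vanishes. So $B+RP>0$ on this set for all $R$ at least some $R_I>0$. For $y=R\hat y$ with $\|\hat y\|=1$ we have
$$B_{y,t}(u,\tau)+P_y(u)=B_{\hat y,t}(u,R\tau)+R\,P_{\hat y}(u).$$
Hence $B+P\ge0$ when $\|y\|\ge R_I$ and $t\in I$.

When $\|y\|\le R_I$ and $t\in I$, minimizing over $u$ gives
$$B_{y,t}(u,\tau)\ge(\omega''-2\omega'^2/\omega)\|y\|^2\tau^2\ge-C_I\tau^2$$
for some $C_I\ge0$. It remains to choose $c$ with $c''\ge C_I$ on each interval $I=[2^j,2^{j+1}]$, $j\in\mathbb Z$. ∎

## 3 Bounds on the number of pseudoconvex summands

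### 3.1 Quadratic functions on the whole space

On a hyperplane where $\ell$ is constant, the functions studied in [5] are quadratic. We therefore begin with
$$q(x)=\tfrac12x^TAx+p^Tx+q_0 .$$

**Lemma 4.** *Let $q=g_1+\dots+g_k$, where each $g_i$ is pseudoconvex on $\mathbb R^n$. Almost every $z$ has the following properties.*

*i) For almost every $e$, at least $\nu_-$ summands descend on the ray $z+se$, $s\ge0$.*

*ii) $k\ge\nu_-+\dim\operatorname{span}\{\nabla g_1(z),\dots,\nabla g_k(z)\}$.*

*iii) If every $g_i$ is constant on the line $z+\mathbb Rd$, then $Ad=0$ and $p^Td=0$.*

*Proof.* i) Suppose that fewer than $\nu_-$ summands descend on a regular ray. Let $W$ be spanned by the eigenvectors of $A$ with negative eigenvalues. For each $s_1$ there is a unit vector $w\in W$ orthogonal to the gradients of the descending summands at $z(s_1)$. Lemma 2 gives $(s_1-s_0)\,w^TAw\ge-K$, which is false for large $s_1$.

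ii) Choose a basis of the span among the gradients. The directions $e$ having positive scalar product with each basis vector form a nonempty open set. The corresponding summands do not descend in these directions, so i) gives the bound.

iii) Let $L_i(\lambda)$ be the lineality space of the closed convex set $\{g_i\le\lambda\}$, when this set is nonempty. It consists of the directions of the lines contained in the set. These subspaces increase with $\lambda$, so only finitely many occur. Hence
$$V(z)=\bigcap_iL_i(g_i(z))$$
takes finitely many values as $z$ varies.

If $d\in V(z)$, then $g_i(z+sd)\le g_i(z)$ for all $i$ and all real $s$. Thus $(Az+p)^Td=0$. For a fixed subspace $V$, the set $\{z:Az+p\perp V\}$ has measure zero unless $V\subseteq\ker A\cap p^\perp$. So $V(z)\subseteq\ker A\cap p^\perp$ for almost every $z$. Finally, a vector $d$ as in the statement belongs to $V(z)$. ∎

**Theorem 2.** *If $q$ is nonconstant and bounded above, then $r_{\mathbb R^n}(q)=2\nu_-$. In every other case $r_{\mathbb R^n}(q)=2\nu_-+1$.*

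*Proof.* Write $q$ as a convex function minus $\nu_-$ squares of affine functions. Each subtracted square costs two summands. If $q$ is bounded above, the convex part can be taken constant, and it can be absorbed into another summand when $q$ is nonconstant. This proves the upper bounds.

Consider a decomposition with $k$ summands, and take $z$ as in Lemma 4. No summand descends from $z$ in both directions $e$ and $-e$, so $k\ge2\nu_-$.

Suppose $k=2\nu_-$, so that $\nu_-\ge1$. For almost every $e$, each summand descends in one of the directions $\pm e$. Hence $\nabla g_i(z)\ne0$, and $g_i(z+e)<g_i(z)$ for almost every $e$ with $\nabla g_i(z)^Te<0$. By continuity $g_i\le g_i(z)$ on the hyperplane $z+\nabla g_i(z)^\perp$, and pseudoconvexity gives equality there.

By ii), the intersection of these hyperplanes has dimension at least $n-\nu_-$. By iii), so does $\ker A\cap p^\perp$. Therefore $\nu_+=0$ and $p\perp\ker A$, so $q$ is bounded above. ∎

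### 3.2 A quadratic fractional function plus a linear one

Consider the first class of [5],
$$f(x)=\frac{\frac12x^TAx}{\ell(x)}+p^Tx,\qquad x\in S. \tag{3}$$
Theorem 2, applied on the hyperplane $\ell=1$, gives $r_S(f)\ge2\mu_-$. The next theorem doubles this bound. The reason is that the Charnes-Cooper transformation exchanges the boundary of the halfspace with the hyperplane at infinity, and each of the two needs its own summands.

**Theorem 3.** *Let $F$ be a function on $H_m$, $m\ge1$, such that $F(v,t)+\|v\|^2/t$ is concave in $v$ for every $t>0$. Then $r_{H_m}(F)\ge4m$.*

*Proof.* Let $F=g_1+\dots+g_k$ with pseudoconvex summands. For a pseudoconvex $g$ on $H_m$, define the closed convex set
$$Z(g)=\bigcap_{\lambda\in\mathbb R}\big\{v:(v,0)\in\operatorname{cl}\{g\le\lambda\}\big\}.$$
Thus $v\in Z(g)$ exactly when $g$ is unbounded below in every neighbourhood of $(v,0)$.

*Step 1: $Z(g)$ and $Z(g\circ\sigma)$ cannot both be nonempty.* Otherwise there are sequences $(v_j,t_j)\to(v,0)$ and $(v_j',t_j')\to(v',0)$ such that $g\to-\infty$ along both $(v_j,t_j)$ and $(v_j'/t_j',1/t_j')$. For large $j$, the segment joining these two points crosses the hyperplane $t=1$. The crossing points converge to $(v+v',1)$. By quasiconvexity $g\to-\infty$ along them, which contradicts continuity.

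The function $\|v\|^2/t$ is invariant under $\sigma$, so $F\circ\sigma$ also satisfies the hypothesis. By Theorem 1 and Step 1, it is enough to prove that $Z(g_i)\ne\emptyset$ for at least $2m$ indices. Assume that there are fewer.

*Step 2: choice of a boundary point.* If $Z(g_i)=\mathbb R^m$, the closure of every sublevel set of $g_i$ contains the hyperplane $t=0$. It is then invariant under translations in $v$, so $g_i$ depends only on $t$. We subtract all such summands from $F$, which preserves the hypothesis.

Each remaining nonempty $Z(g_i)$ lies in a halfspace of $\mathbb R^m$. Take $d$ parallel to none of the bounding hyperplanes. For large $R$, each $Z(g_i)$ misses at least one of the points $\pm Rd$. So one of these points, say $v^*$, satisfies
$$|E|\le m-1,\qquad\text{where } E=\{i:v^*\in Z(g_i)\}.$$
Choose $\delta,M>0$ such that $g_i\ge-M$ on $\Omega\times(0,\delta]$ for all $i\notin E$, where $\Omega=v^*+(-2\delta,2\delta)^m$.

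*Step 3: choice of a path.* Consider the paths
$$z_t=(v+t\eta,t),\qquad 0<t\le\delta,\quad v\in v^*+(-\delta,\delta)^m,\quad\eta\in(-1,1)^m.$$
They lie in $\Omega\times(0,\delta]$, and we traverse them in the direction $e=-(\eta,1)$. Put
$$\rho_i(t)=\frac{\|\nabla_vg_i(z_t)\|^2}{|\nabla g_i(z_t)^Te|},$$
with value $0$ when the denominator vanishes. For a positive integer $\Lambda$, put
$$\Phi_{\Lambda,t}(v,\eta)=\sum_{i\notin E}\mathbf 1_{\{g_i(z_t)<\Lambda\}}\,\rho_i(t)^{1/2}.$$
We claim that $\iint\Phi_{\Lambda,t}\,dv\,d\eta$ is bounded independently of $t$.

For $a\in\mathbb R^m\setminus\{0\}$ and $a_0\in\mathbb R$, integrating first in a coordinate where $|a_l|$ is largest gives
$$\int_{(-1,1)^m}|a^T\eta+a_0|^{-1/2}\,d\eta\le C_m\|a\|^{-1/2}.$$
Substitute $v'=v+t\eta$ and integrate in $\eta$. We obtain
$$\iint\Phi_{\Lambda,t}\,dv\,d\eta\le C_m\sum_{i\notin E}\int_\Omega\mathbf 1_{\{g_i(v',t)<\Lambda\}}\,\|\nabla_vg_i(v',t)\|^{1/2}\,dv'.$$
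On a segment of $\Omega$ parallel to the $l$-th axis, the set where $g_i(\cdot,t)<\Lambda$ is an interval. On it, $g_i$ has at most two monotone pieces and takes values in $[-M,\Lambda)$. So the integral of $|\partial_lg_i|$ over this interval is at most $2(\Lambda+M)$. Since $\|\nabla_vg_i\|^{1/2}\le1+\sum_l|\partial_lg_i|$, the claim follows.

By Fatou's lemma, almost every $(v,\eta)$ satisfies $\liminf_{j\to\infty}\Phi_{\Lambda,1/j}(v,\eta)<\infty$ for every $\Lambda$. Fix such a pair whose path is regular, and take $\Lambda$ larger than every $g_i(z_\delta)$. Descending summands stay below $\Lambda$ on the path. Hence there is a sequence $t_j\to0$ along which $\rho_i(t_j)$ is bounded for every descending summand with $i\notin E$.

*Step 4: the contradiction.* Since $|E|\le m-1$, there is a unit vector $w_j\in\mathbb R^m$ orthogonal to $\nabla_vg_i(z_{t_j})$ for all $i\in E$. Apply Lemma 2 with the vector $(w_j,0)$, between the fixed height $\bar t$ supplied by that lemma and the height $t_j$. By Step 3, the resulting lower bound for $J$ stays bounded as $j\to\infty$.

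On the other hand, the hypothesis gives
$$F(v+\varepsilon w_j,t)+F(v-\varepsilon w_j,t)-2F(v,t)\le-2\varepsilon^2/t$$
at every point. So $J\le-2\log(\bar t/t_j)$, which tends to $-\infty$. ∎

The factor four is optimal for the class (3).

**Theorem 4.** *For every $A$ and $p$, the function $f$ in (3) satisfies*
$$4\mu_-\ \le\ r_S(f)\ \le\ 4\mu_-+4 .$$
*If $\mu_-=0$, then $r_S(f)\le2$. In particular, $r_S(f)$ is never equal to $3$.*

*Proof.* Fix $d$ with $b^Td=1$. For the lower bound, let $m=\mu_-\ge1$ and choose $u_1,\dots,u_m\in b^\perp$ with $u_i^TAu_j=-2\delta_{ij}$. The affine map
$$(v,t)\mapsto\sum_jv_ju_j+(t-b_0)d$$
sends $H_m$ into $S$, and $\ell=t$ at the image point. Its composition with $f$ equals $-\|v\|^2/t$ plus a function affine in $v$. So Theorem 3 applies.

For the upper bound, let
$$\omega(t)=\frac1t+\frac3{t^2(1+t)} .$$
The second term is logarithmically convex, so $\omega>0$ and $\omega''>0$. A direct calculation gives
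$$\omega(t)+t^{-2}\omega(1/t)=3+\frac3{t^2}-\frac1t. \tag{4}$$
Apply Lemma 3 in dimension one, with $a_1=1$ and $a_2=-1$. The subspace in its hypothesis is $u=0$, on which the form equals $\omega''y^2\tau^2$. So
$$\Gamma(s,t)=\omega(t)s^2+2\cosh s+c(t)$$
is convex on $H_1$ for a suitable smooth $c$. With $\theta(s)=3s^2+2\cosh s$, identity (4) becomes
$$-\frac{s^2}t=\Gamma(s,t)+\Gamma\Big(\frac st,\frac1t\Big)-\theta(s)-\theta\Big(\frac st\Big)-c(t)-c\Big(\frac1t\Big). \tag{5}$$

Now put $t=\ell(x)$ and write $x=\xi+(t-b_0)d$ with $\xi\in b^\perp$. Diagonalizing the form on $b^\perp$, we get
$$\tfrac12x^TAx=\|y\|^2-\|v\|^2+(t-b_0)\alpha,$$
where $y\in\mathbb R^{\mu_+}$, $v\in\mathbb R^{\mu_-}$ and $\alpha\in\mathbb R$ depend linearly on $x$. By (5),
$$\begin{aligned}
f={}&\Big[\frac{\|y\|^2}t+\alpha+p^Tx+\sum_j\Gamma(v_j,t)\Big]+\Big[-b_0\frac\alpha t+\sum_j\Gamma\Big(\frac{v_j}t,\frac1t\Big)\Big]\\
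&-\sum_j\theta(v_j)-\sum_j\theta\Big(\frac{v_j}t\Big)-\mu_-\Big(c(t)+c\Big(\frac1t\Big)\Big).
\end{aligned}$$
The first bracket is convex. The second is a convex function of $(v/t,\alpha/t,1/t)$, so it is pseudoconvex by Theorem 1.

The second line consists of $2\mu_-+1$ smooth functions, each depending on just one of the quantities $v_j$, $v_j/t$, $t$. Each is a sum of two pseudoconvex functions. This gives $4\mu_-+4$ summands. When $\mu_-=0$, only the two brackets remain. ∎

**Example 1.** For $\delta\ge0$ consider
$$f_\delta(x_1,x_2)=\frac{x_1^2-x_2^2}{-(1+\delta)x_1+x_2+2}+x_1+x_2 .$$
The function $f_0$ is the pseudoconvex function of [5, Example 1]. For every $\delta>0$, the numerator is negative at $(1,1+\delta)\in b^\perp$. So $f_\delta$ is not even a sum of three pseudoconvex functions on its halfspace, and no change of the linear term can make it one.

### 3.3 A quadratic form over the cube of an affine function

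For a real exponent $\gamma$ let
$$h_\gamma(x)=\frac{\frac12x^TAx}{\ell(x)^\gamma},\qquad x\in S .$$
The ratio and the product in [5, Theorems 7 and 6] are $h_3$ and $h_{-1}$. Those theorems show that a single pseudoconvex summand forces $A$ to be a multiple of $bb^T$. The next result shows that any bounded number of summands forces $A$ to have bounded rank.

**Theorem 5.** *Let $\gamma\notin[0,2]$, and assume that $x^TAx$ does not vanish identically on $b^\perp$. Then*
$$r_S(h_\gamma)\ \ge\ \mu_++\mu_-+\max\{\mu_-,1\}.$$

*Proof.* Let $h_\gamma=g_1+\dots+g_k$ with pseudoconvex summands. On the hyperplane $\ell=1$, the function $h_\gamma$ is quadratic, with $\mu_-$ negative and $\mu_+$ positive eigenvalues. Choose $z$ in this hyperplane as in Lemma 4, applied to the restricted functions. Let $\rho$ be the dimension spanned by the orthogonal projections of the vectors $\nabla g_i(z)$ onto $b^\perp$. Lemma 4 ii) gives $k\ge\rho+\mu_-$.

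We first prove that, for $d\in b^\perp$,
$$\nabla g_i(z)^Td\ge0\ \text{ for all }i\quad\Longrightarrow\quad d^TAd=0. \tag{6}$$
Put $\kappa=\frac12d^TAd$. Pseudoconvexity gives $g_i(z+sd)\ge g_i(z)$ for $s\ge0$, and so $\kappa\ge0$.

Choose $z'\in S$ such that $\bar t=(1+\ell(z'))/2$ satisfies $\bar t^{-\gamma}>4$. It suffices to take $\ell(z')$ small if $\gamma>2$, and large if $\gamma<0$. For $s\ge0$, quasiconvexity gives
$$g_i\Big(\frac{z+sd+z'}2\Big)\le\max\{g_i(z+sd),g_i(z')\}\le g_i(z+sd)+|g_i(z')-g_i(z)| .$$
Sum over $i$, divide by $s^2$ and let $s\to\infty$. We get $\kappa\,\bar t^{-\gamma}/4\le\kappa$, so $\kappa=0$. This proves (6).

Now let $d\in b^\perp$ be orthogonal to every $\nabla g_i(z)$. Then $\nabla h_\gamma(z)^Td=0$ and $d^TAd=0$, so $h_\gamma$ is constant on the line $z+\mathbb Rd$. Each $g_i$ attains its minimum over this line at $z$, so each $g_i$ is constant on it. By Lemma 4 iii), $d$ lies in the kernel of the restricted form. Consequently $\rho\ge\mu_++\mu_-$.

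Finally, if $k=\rho$, the projected gradients are linearly independent. The hypothesis of (6) then holds on a nonempty open subset of $b^\perp$. The form would vanish on $b^\perp$, against our assumption. Hence $k\ge\rho+1$ as well. ∎

For the two exponents treated in [5], this bound is sharp up to a factor $9/8$ on the positive eigenvalues and an additive constant.

**Theorem 6.** *For $\gamma=3$ and for $\gamma=-1$,*
$$2\nu_-+\nu_+-3\ \le\ r_S(h_\gamma)\ \le\ 2\nu_-+\Big\lceil\frac{9\nu_+}8\Big\rceil+3 .$$

*Proof.* The lower bound follows from Theorem 5 and $\mu_\pm\ge\nu_\pm-1$. It is trivial when $\mu_+=\mu_-=0$.

For the upper bound, diagonalize $A$. It is enough to decompose $(\|y\|^2-\|v\|^2)/t^\gamma$ as a function of independent variables $y\in\mathbb R^{\nu_+}$, $v\in\mathbb R^{\nu_-}$ and $t>0$. The Charnes-Cooper transformation exchanges the exponents $3$ and $-1$, so we take $\gamma=3$.

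With $\varphi(s)=s^3+s$ we have
$$-\frac{v_j^2}{t^3}=-\frac16\varphi\Big(\frac{1+v_j}t\Big)-\frac16\varphi\Big(\frac{1-v_j}t\Big)+\frac13\varphi\Big(\frac1t\Big).$$
Since $\varphi'>0$, the first two terms are pseudoconvex by Theorem 1. The negative squares therefore contribute $2\nu_-$ summands and a function of $t$.

Split the coordinates of $y$ into $\lceil\nu_+/8\rceil$ blocks of size at most $8$. Consider one block, of size $m$, and call it $y$ again. Identify $\mathbb R^m$ isometrically with $\{y\in\mathbb R^{m+1}:\sum_iy_i=0\}$, and define $a_1,\dots,a_{m+1}$ by $a_i^Ty=y_i$. We verify the hypothesis of Lemma 3 for $\omega(t)=t^{-3}$.

For $y\ne0$, let $I=\{i:y_i>0\}$, let $I'$ be its complement, and put $s=\sum_{i\in I}y_i>0$. Both index sets are nonempty. The admissible vectors $u$ are those supported in $I'$ with coordinate sum zero. Let $\bar y$ be the orthogonal projection of $y$ onto this space. The minimum of $B_{y,t}(u,\tau)$ over admissible $u$ is
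$$\tau^2t^{-5}\big(12\|y\|^2-18\|\bar y\|^2\big).$$
So positive definiteness amounts to $\|\bar y\|^2<2(\|y\|^2-\|\bar y\|^2)$.

The coordinates in $I'$ are nonpositive and add up to $-s$. Hence
$$\|\bar y\|^2=\sum_{i\in I'}y_i^2-\frac{s^2}{|I'|}\le s^2\Big(1-\frac1{|I'|}\Big),\qquad \|y\|^2-\|\bar y\|^2\ge s^2\Big(\frac1{|I|}+\frac1{|I'|}\Big).$$
The required inequality follows, because the Cauchy-Schwarz inequality and $m+1\le9$ give
$$\frac2{|I|}+\frac3{|I'|}\ge\frac{(\sqrt2+\sqrt3)^2}{m+1}>1 .$$

By Lemma 3, $\|y\|^2/t^3$ is the sum of a convex function, a smooth function of $t$, and the $m+1$ pseudoconvex functions $-\exp(a_i^Ty)$. Over all blocks there are $\nu_++\lceil\nu_+/8\rceil$ exponential terms. The convex functions merge into one summand, and the functions of $t$ merge into two. ∎

**Remark 1.** The range of exponents in Theorem 5 cannot be enlarged. For $0\le\gamma\le2$, the function $\|y\|^2/t^\gamma$ has the convex sublevel sets $\|y\|\le\sqrt\lambda\,t^{\gamma/2}$, and its critical points are global minimizers. It is therefore pseudoconvex [1]. So $r_S(h_\gamma)=1$ for these exponents whenever $A$ is positive semidefinite.

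**Remark 2.** Let $C$ be an open convex set whose closure is a compact subset of $S$. Then both $r_C(f)$ and $r_C(h_\gamma)$ are at most $\nu_-+2$. Indeed, the Hessian of $(\|y\|^2-\|v\|^2)/t^\gamma$ is positive definite in the variables $y$. Adding $K(\|v\|^2+t^2)$ with $K$ large makes the function convex on any given compact convex subset of $\{t>0\}$. For large $M$, each of the $\nu_-+1$ functions $Mv_j-Kv_j^2$ and $Mt-Kt^2$ has a positive derivative there. The remaining affine terms join the convex summand. Our lower bounds thus depend on the whole halfspace.

**Example 2.** Let $n\ge2$ and $h(x)=\|x\|^2/(x_n+1)^3$. Two pseudoconvex summands suffice on every set $C$ as in Remark 2. On the halfspace $x_n>-1$, Theorems 5 and 6 give
$$n\ \le\ r_S(h)\ \le\ \lceil 9n/8\rceil+3 .$$
With the square in place of the cube, one summand is enough.
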